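# Minimax-Optimal Adversarial Reinforcement Learning with Switching Costs via Randomized Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching costs are known to raise the regret of adversarial reinforcement learning (RL) from order $\sqrt T$ to order $T^{2/3}$ when every deployed policy is deterministic. We show that this loss disappears when the deployed policies may be randomized, even though every change to their action probabilities is charged. Consider tabular Markov decision processes (MDPs) with unknown transitions, bandit feedback and oblivious losses, with $S$ states, $A$ actions, $H$ layers, $T$ episodes and cost $\beta$ per switch. We give an efficient algorithm whose expected regret, including switching costs, is $\tilde O(H\sqrt{(SA+H\beta)T})$ plus a term polylogarithmic in $T$. For every $\beta\le SA/H$, this is the minimax rate of the problem *without* switching costs. With a budget of $N$ switches, the additional regret is $\tilde O(H^3T/N)$, and a lower bound shows that the order $T/N$ is necessary. For linear MDPs of dimension $d$, we give an efficient algorithm with regret $\tilde O(H^4\sqrt{dT}+\sqrt{\beta H^3T})$. Its switching term does not depend on $d$, and the bound also holds for deterministic policies when states are unlikely to recur.

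## 1 Introduction

Deploying a new policy often costs much more than running the current one. When losses are stationary, this hardly matters: $O(\ln\ln T)$ switches suffice for $\tilde O(\sqrt T)$ regret [11]. Shi, Liang and Shroff [1] asked what happens under adversarial losses. They obtained regret of order $T^{2/3}$, and concluded that $\sqrt T$ loss regret requires switching in almost every episode. They left linear MDPs open.

Their learner deploys deterministic policies, as in the underlying bandit lower bound [2]. A deployed policy can, however, be a table of action probabilities. Replacing the table incurs the deployment cost, whereas sampling from it does not. This raises the question: *what is the price of switching when policies may be randomized?*

Randomized policies alone do not remove the difficulty. Any learner that switches at $N$ deterministic times has regret $\Omega(T/\sqrt N)$, however it randomizes its actions [4], and this again gives $T^{2/3}$. The reason is that a learner who freezes its policy over an interval pays for the *square* of the interval's total advantage.

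Our observation is that this payment can be earned back. In the identity
$$\Big(\sum_t a_t\Big)^2=\sum_t a_t^2+2\sum_{i<t}a_ia_t ,$$
only the cross terms are expensive. They are large precisely when earlier advantages predict later ones. We show that one extra switch, made at a uniformly random time toward actions that recently did well, collects these cross terms in expectation.

### 1.1 Our Contributions

We write $\tilde O$ to hide logarithmic factors and $\lesssim$ to hide absolute constants.

**First**, for tabular MDPs with unknown transitions, we prove regret $\tilde O(H\sqrt{(SA+H\beta)T}+H^8S^2A)$, including switching costs (Theorem 2). To our knowledge, this is the first bound below order $T^{2/3}$, beyond logarithmic factors, for adversarial RL with bandit feedback and switching costs. Its leading term is minimax optimal in all parameters whenever $\beta\le SA/H$. Since $S\ge H$, this range always contains the unit switching cost.

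**Second**, we determine the trade-off between regret and switches up to factors of $H$ and logarithms. A budget of $N$ switches adds $\tilde O(H^3T/N)$ to the minimax regret. Regret $\Omega(HT/N)$ is unavoidable even with known transitions and full information (Theorem 1). Thus the price of switching has no polynomial dependence on $S$ or $A$. For comparison, the trade-off in [1] is $T\sqrt{HSA/N}$.

**Third**, we give a polynomial-time algorithm with $\sqrt T$ regret for linear MDPs with switching costs (Theorem 3). When no single state has appreciable probability, the guarantee holds with deterministic policies as well (Corollary 1).

All guarantees are in expectation, against losses fixed in advance.

## 2 Related Work

**Switching costs:** With full information, $\sqrt T$ regret is compatible with switching costs [8], and $N$ switches allow regret of order $\sqrt T+T/N$ [9]. With bandit feedback and a charge for each change of arm, the rate is $T^{2/3}$ up to logarithms [2, 3, 6]. Shi, Lin and Jiao [7] recover $\sqrt T$ for bandits when the learner holds several arms and chooses among them for free. In our model, changing the mixing probabilities is also charged. Esfandiari et al. [4] study batched adversarial bandits and prove lower bounds of order $T/\sqrt N$ for fixed schedules and $T/N$ for adaptive ones. Prescribed schedules are studied further in [5].

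**Static MDPs:** Low switching costs are achieved in [10, 11]. From [11] we borrow a multiplicatively accurate model that discards rarely observed transitions.

**Adversarial MDPs:** Without switching costs, the bound $\tilde O(HS\sqrt{AT})$ of [12] was improved to $\sqrt S$ dependence in [13, 14], and to the minimax rate $\tilde O(H\sqrt{SAT})$ in [15, 16]. Efficient $\sqrt T$ algorithms for linear MDPs appear in [13, 14, 17].

**Techniques:** Our tabular tilt is the reinforcement rule of Cross [19]. Random times are used against oblivious sequences in [20], and rejection sampling toward a frozen policy is used in [21]. Self-normalized estimates and windows adapted to visitation rates appear in [13, 14]. Zhang [16] feeds estimated advantages to a regularizer that combines entropy with a log-barrier. We do the same, but without flow constraints. Stopping the evaluation at under-visited states follows [14, 22], and soft backups for adversarial MDPs are used in [23]. The central new step is to cancel the second-order term of a batched RL update by a randomly timed change of one layer.

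## 3 Problem Formulation

The finite state space is divided into layers $\mathcal S_0,\dots,\mathcal S_H$, with $\mathcal S_H=\{s_H\}$. There are $S$ states in total and $A\ge2$ actions. An unknown kernel $P$ leads from each layer to the next. Episodes start at a fixed state $s_0$; Section 6 also allows an unknown initial distribution. We write $x=(s,a)$ for a pair with $s\ne s_H$.

**Adversarial losses:** Loss functions $\ell_1,\dots,\ell_T$ with values in $[0,1]$ are fixed in advance. In episode $t$, the learner runs a Markov policy $\pi_t(a|s)$ and observes its trajectory and the losses along it. Let $q^\pi(s)$ and $q^\pi(x)$ be the visit probabilities of $\pi$, and let $V_t(\pi)=\langle q^\pi,\ell_t\rangle$. Let $\pi^*$ minimize $\sum_tV_t(\pi)$, and put $q^*=q^{\pi^*}$.

**Switching costs:** Any change of the policy costs $\beta\ge0$. The loss regret and the regret are
$$R_{\rm loss}=\mathbb E\sum_{t=1}^T\big(V_t(\pi_t)-V_t(\pi^*)\big),\qquad R=R_{\rm loss}+\beta\,\mathbb E\sum_{t<T}\mathbf 1\{\pi_{t+1}\ne\pi_t\}.$$

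Functions on states vanish at $s_H$ and are also viewed as functions on pairs. Write $Pv(x)=\sum_{s'}P(s'|x)v(s')$ and $\mu f(s)=\sum_a\mu(a|s)f(s,a)$. Telescoping along a trajectory gives
$$\langle q^\pi-q^{\pi'},Pv-v\rangle=0\quad\text{for all }\pi,\pi',v.\tag{1}$$

Given a policy $\mu$, put $q=q^\mu$ and $\|f\|_q^2=\langle q,f^2\rangle$. Let $Q[f]$ be the action-value function of $\mu$ for the loss $f$, and let $\Delta[f]=Q[f]-\mu Q[f]$ be its advantage. Along a trajectory of $\mu$, the variables $\Delta[f](x_h)$ are among the increments of the Doob martingale of $\sum_hf(x_h)$. Hence
$$\|\Delta[f]\|_q^2=\mathbb E_\mu\Big(\sum_h\Delta[f](x_h)\Big)^2\le\mathbb E_\mu\Big(\sum_hf(x_h)\Big)^2.\tag{2}$$

## 4 A Lower Bound

We first identify the part of the price of switching that randomization cannot remove. The proof, in Appendix A, adapts the block construction of [9].

**Theorem 1.** *Let $b$ be an integer with $1\le b\le\min\{\log_2A,T\}$. Fix any kernel and any algorithm. The algorithm may know the kernel and observe all of $\ell_t$ after episode $t$. Then some loss sequence forces*
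$$R\ge\tfrac18\min\{\sqrt{\beta HbT},\,HT\}.$$
*If the algorithm makes at most $N$ switches in expectation on every loss sequence, then some sequence forces $R_{\rm loss}\ge HbT/(256\max\{N,b\})$.*

Unknown transitions also force $R_{\rm loss}=\Omega(H\sqrt{SAT})$, even with free switching [18]. In our notation, that result applies when there are at least six states per layer, $H$ is at least a constant multiple of $\log_AS$, and $T\ge SA$.

## 5 The Case when the MDP is Tabular

Our algorithm is called ROTOR, for Randomly-timed One-layer Tilt for Online RL. It divides time into super-episodes of $\tau\le T$ episodes. For the analysis, we pad the last one with zero losses. Each super-episode has an *anchor* policy $\mu$ with full support.

Within a super-episode, we number the episodes $1,\dots,\tau$ and condition on the past. We write $\Delta_t=\Delta[\ell_t]$, and let $\bar\ell,\bar V,\bar\Delta$ be the averages of $\ell_t,V_t,\Delta_t$.

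> **Algorithm 1: ROTOR, one super-episode**
>
> *Step 1:* Draw $J\in\{1,\dots,\tau\}$ and $h\in\{0,\dots,H-1\}$ independently and uniformly.
>
> *Step 2:* Run $\mu$ in episodes $1,\dots,J$. Afterwards, run the policy that equals the *tilt* $\sigma_J$ on layer $h$ and equals $\mu$ elsewhere.
>
> *Step 3:* Throughout, keep episode $t$ as a *record* with probability $\frac12\prod_{i<H}\mu(a_i|s_i)/\pi_t(a_i|s_i)$, where the product is over its trajectory. Discard it otherwise.
>
> *Step 4:* Compute the next anchor from the records.

For each $j$, the tilt $\sigma_j$ is a policy computed from the records up to episode $j$. It satisfies $\sigma_j\ge\mu/2$, so the probability in Step 3 is at most one. ROTOR makes at most $2\lceil T/\tau\rceil$ switches and needs to read its feedback only at those times.

Define the saving relative to the anchor by $\mathsf{Sav}=\tau\bar V(\mu)-\mathbb E\sum_tV_t(\pi_t)$. The next two lemmas are proved in Appendix B.

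**Lemma 1.** *Each episode is a record with probability $1/2$, and a record has the law of a trajectory of $\mu$. These outcomes are independent across episodes and independent of $(J,h)$. Moreover,*
$$\mathsf{Sav}=-\frac1{H\tau}\sum_{j<t}\sum_{s,a}q(s)\,\mathbb E[\sigma_j(a|s)]\,\Delta_t(s,a).$$

The saving depends only on the mean of the tilt, so a very noisy tilt suffices.

**Tilting the policy:** Let $m=\lceil SA/H\rceil$. For each state $s$, find the latest record of the current super-episode that visits $s$ among episodes $j-m+1,\dots,j$. If there is none, put $\sigma_j(\cdot|s)=\mu(\cdot|s)$. Otherwise, let $a$ be its action at $s$ and let $G\in[0,H]$ be its loss from $s$ onward. Put
$$\sigma_j(\cdot|s)=\mu(\cdot|s)+\frac{H-G}{2H}\big(\mathbf 1_a-\mu(\cdot|s)\big).\tag{3}$$

**Lemma 2.** *Let $\mathcal E(f)=\sum_{s,a}q(s,a)\min\{1,mq(s)\}f(s,a)^2$. The tilt (3) satisfies*
$$\mathsf{Sav}\ge\frac{\tau}{12H^2}\,\mathcal E(\bar\Delta)-\frac m2.$$

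**Updating the anchor:** We now design an update whose second-order term is at most this saving. Let $C$ be a large absolute constant, and set
$$\iota=\ln(2HSAT),\quad n=\lfloor\tau/16\rfloor,\quad n_0=\lceil CH^6\iota\rceil,\quad\varepsilon=\frac1{2H^2},\quad\alpha=\frac1{2400H^2}.$$
The algorithm keeps weights $\theta(x)>0$, initially $1/m$. The anchor is $\mu(a|s)=\theta(s,a)/\theta(s)$, where $\theta(s)=\sum_a\theta(s,a)$. At the end of a super-episode, a fair coin marks each record as a *loss record* or a *transition record*. The update has five parts.

1. *Long-term model.* Add the first $n$ transition records to a pool that is kept across super-episodes. A triple $(x,s')$ is *known* if it occurs at least $n_0$ times in the pool. For known triples, let $\underline P(s'|x)$ be $1-\frac1{4H^3}$ times the pool's empirical transition probability. Set it to zero otherwise. Let $\hat q$ be the visit probabilities of $\mu$ under $\underline P$.

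2. *Losses.* Consider the loss records that reach $x$ through known triples only. If there are none, put $\hat\ell(x)=0$. Otherwise, let $\hat\ell(x)$ be their average loss at $x$, divided by
$$\hat p(x)=\max\Big\{1-\Big(1-\frac{\hat q(x)}{4(1-\varepsilon)}\Big)^{\tau},\ \frac1{2H}\Big\}.$$

3. *Transitions.* Call $x$ *frequent* if $n\hat q(x)\ge C\iota$. For frequent $x$, take its first $n(x)=\lfloor n\hat q(x)/2\rfloor$ visits in the remaining transition records. Let $\hat P(\cdot|x)$ be the empirical distribution of their successors, with unknown triples set to zero. For other pairs, put $\hat P(\cdot|x)=\underline P(\cdot|x)$.

4. *Evaluation.* Call $s$ *stopped* if $\theta(s)>4\hat q(s)$, and put $w(s)=\min\{1,4\hat q(s)/\theta(s)\}$. Compute backward
$$\hat y=\hat\ell+\hat P\hat v,\qquad\hat v(s)=\mathbf 1\{s\text{ is not stopped}\}\,\mu\hat y(s),\qquad\hat g=w\,(\hat y-\hat v).\tag{4}$$

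5. *Mirror step.* With $\psi(r)=r\ln r-\frac1m\ln r$, define the new weights by $\psi'(\theta^+(x))=\psi'(\theta(x))-\alpha\hat g(x)$.

If part 1 or part 3 runs short of samples, the weights stay unchanged. Each update needs only dynamic programming and $SA$ monotone scalar equations.

**Theorem 2.** *For $CH^4SA\iota\le\tau\le T$, ROTOR satisfies*
$$R_{\rm loss}\lesssim\iota\Big(H^3\tau+\frac{SAT}{H\tau}+H^8S^2A\Big).\tag{5}$$
*Consequently, for every $\beta\ge0$ one can achieve*
$$R\lesssim\iota H\sqrt{(SA+H\beta)T}+\iota^2H^8S^2A.$$
*For every $N\ge1$, one can also achieve, with at most $N$ switches,*
$$R_{\rm loss}\lesssim\iota H\sqrt{SAT}+\iota H^3T/N+\iota^2H^8S^2A.$$

The proof is in Appendix C. For large $T$, it shows that $O(H^2\sqrt{T/(SA)})$ switches suffice for the minimax regret. By Theorem 1, $\tilde\Omega(\sqrt{T/(SA)})$ switches are necessary.

## 6 The Case when the MDP is Linear

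We now assume known features $\phi(x)\in\mathbb R^d$. On each layer, every $\ell_t(\cdot)$ and every $P(s'|\cdot)$ is a linear function of $\phi$. In particular, constants are linear. The number of states is arbitrary. The algorithm ROTOR-Lin follows Algorithm 1 and builds both the tilt and the anchor by least squares. Put $L=\ln(eT)$.

Fix a layer and a set $I$ of episodes. Let $\phi_t$ be the feature of episode $t$ at that layer, with $\phi_t=0$ if the episode is not used, and let $\Lambda=\sum_{t\in I}\phi_t\phi_t^\top$. Define $\lambda_I(x)=\phi(x)^\top\Lambda^\dagger\phi(x)$ if $\phi(x)$ lies in the range of $\Lambda$, and $\lambda_I(x)=\infty$ otherwise. When $\lambda_I(x)<\infty$, the prediction at $x$ from responses $Y_t$ is $\sum_tc_tY_t$, where
$$c_t=\phi(x)^\top\Lambda^\dagger\phi_t,\qquad\sum_tc_t\phi_t=\phi(x),\qquad\sum_tc_t^2=\lambda_I(x).\tag{6}$$

**Tilting the policy:** For powers of two $k$ with $2k-1\le j$, consider the disjoint blocks $I(j,k)=\{j-2k+2,\dots,j-k+1\}$. A block *covers* $x$ if its records give $\lambda_I(x)\le1/(4L)$.

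On the shortest covering block, regress the records' losses-to-go on their features. Let $z_j(x)$ be the prediction, clipped to $[-H,2H]$. If no block covers $x$, let $z_j(x)=0$. Put
$$\sigma_j(a|s)=\mu(a|s)\Big(1-\frac{z_j(s,a)-\mu z_j(s)}{6H}\Big).\tag{7}$$

**Lemma 3.** *The tilt (7) satisfies $\mathsf{Sav}\ge\frac{\tau}{12H^2}\|\bar\Delta\|_q^2-O(HdL^2)$.*

**Updating the anchor:** The first anchor is uniform. In this section, $\alpha=1/(72H^2)$. Label each record with a uniformly random layer. For $h=H-1,\dots,0$, use the records labelled $h$, with their layer-$h$ transitions $(x_t,s_t')$, to regress $1+\ell_t(x_t)+v(s'_t)$ on $\phi(x_t)$. Here $I$ is the whole super-episode.

If $\lambda_I(x)\le1/(8H^2L)$, let $z(x)$ be the prediction clipped to $[0,3(H-h)]$. Otherwise let $z(x)=0$. Define $v$ and the next anchor on layer $h$ by
$$v=-\tfrac1\alpha\ln\big(\mu e^{-\alpha z}\big),\qquad\mu^+(a|s)=\mu(a|s)\,e^{-\alpha(z(s,a)-v(s))}.\tag{8}$$

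All policies are stored through regression coefficients and Gram matrices. The total number of arithmetic operations is therefore polynomial in $d,A,H,T$.

**Theorem 3.** *For $1\le\tau\le T$, ROTOR-Lin satisfies $R_{\rm loss}\lesssim H^3\tau\ln A+H^5dL^2T/\tau$. Consequently, for every $\beta\ge0$ one can achieve*
$$R\lesssim H^4L\sqrt{dT\ln A}+\sqrt{\beta H^3T\ln A}.$$
*With at most $N$ switches, one can achieve $R_{\rm loss}\lesssim H^4L\sqrt{dT\ln A}+H^3T\ln A/N$.*

Up to logarithms, the dependence on $d,T,\beta$ and $N$ is optimal wherever the bounds are nontrivial. Indeed, tabular MDPs are linear with $d=SA$, and the losses in Theorem 1 need only $b+1$ features.

The $T^{2/3}$ barrier for deterministic policies relies on states being revisited. Large state spaces can therefore remove the need for randomized policies.

**Corollary 1.** *Suppose that every initial probability, and every transition probability into a nonterminal state, is at most $T^{-3}$. Then the bounds of Theorem 3 hold, up to an additive $H^2$, for an algorithm that deploys only deterministic Markov policies.*

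The proofs for this section are in Appendix D.

## 7 Conclusion and Future Work

With randomized policies, adversarial RL needs only about $\sqrt T$ switches to attain $\sqrt T$ regret. In tabular MDPs, switching costs up to $SA/H$ leave the minimax rate unchanged.

Several questions remain. The coefficient of $T/N$ lies between $H$ and $H^3$, and we have not determined it. We have not optimized the additive term in Theorem 2 or the power of $H$ in Theorem 3. Finally, our cancellation holds in expectation, and a high-probability version would need a further argument.

## References

[1] M. Shi, Y. Liang, N. Shroff. Near-optimal adversarial reinforcement learning with switching costs. arXiv:2302.04374, 2023.

[2] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

[3] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

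[4] H. Esfandiari, A. Karbasi, A. Mehrabian, V. Mirrokni. Regret bounds for batched bandits. AAAI, 2021.

[5] M. Qiao, K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

[6] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[7] M. Shi, X. Lin, L. Jiao. Power-of-2-arms for bandit learning with switching costs. MobiHoc, 2022.

[8] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.

[9] J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.

[10] Y. Bai, T. Xie, N. Jiang, Y.-X. Wang. Provably efficient Q-learning with low switching cost. NeurIPS, 2019.

[11] D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.

[12] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.

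[13] A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.

[14] O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

[15] M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

[16] M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

[17] H. Liu, C.-Y. Wei, H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

[18] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[19] J. G. Cross. A stochastic learning model of economic behavior. Quarterly Journal of Economics, 1973.

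[20] A. Drucker. High-confidence predictions under adversarial uncertainty. ITCS, 2012.

[21] J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.

[22] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[23] M. Li, T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.

## A Proof of Theorem 1

**Lower-bound instance:** Fix a map $\chi$ from the actions onto $\{\pm1\}^b$. Let $r=\min\{1+\lfloor\beta/H\rfloor,\lfloor T/b\rfloor\}$ and $k=\lfloor T/(br)\rfloor$. Use $b$ phases, each consisting of $k$ blocks of $r$ episodes. In block $j$ of phase $i$, the loss is $(1+\xi_{ij}\chi_i(a))/2$, where the $\xi_{ij}$ are independent uniform signs. All remaining losses equal $1/2$.

**Lower-bound analysis:** The first policy of a block is independent of that block's sign. Keeping it throughout the block therefore costs $Hr/2$ in expectation. Switching inside the block saves at most $H(r-1)\le\beta$. So the expected total cost is at least $HT/2$.

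Hölder's inequality with the second and fourth moments gives $\mathbb E|\sum_j\xi_{ij}|\ge\sqrt{k/3}$. The best constant action thus has expected loss at most $HT/2-Hrb\sqrt k/4$. The first claim follows from $k\ge T/(2br)$ and $r\ge\min\{\beta/H,T/(2b)\}$.

For the second claim, put $N'=\max\{N,b\}$ and apply the first with $\beta=HbT/(16N')^2$. This gives $R_{\rm loss}\ge HbT/(128N')-\beta N'=HbT/(256N')$. ∎

## B Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Condition on $(J,h)$ and on everything before episode $t$. The probability of generating and keeping a given trajectory is half of its probability under $\mu$, because the factors $\pi_t(a_i|s_i)$ cancel. This law does not depend on the conditioning, which proves the independence claims.

For $t>J$, the policy differs from $\mu$ on layer $h$ only. Hence
$$V_t(\pi_t)-V_t(\mu)=\sum_{s\in\mathcal S_h}\sum_aq(s)\,\sigma_J(a|s)\,\Delta_t(s,a).$$
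The family $(\sigma_j)_j$ is a function of the records, so it is independent of $(J,h)$. Averaging over $(J,h)$ gives the formula. ∎

**Proof of Lemma 2.** Fix $s$ and put $p=q(s)/2$. For $0\le j-i<m$, episode $i$ supplies the record used in (3) with probability $p(1-p)^{j-i}$. Given this event, the mean of $\sigma_j(a|s)-\mu(a|s)$ is $-\mu(a|s)\Delta_i(s,a)/(2H)$. Since $\mu\Delta_t=0$, summing over $j$ in Lemma 1 gives
$$\mathsf{Sav}=\frac1{2H^2\tau}\sum_{s,a}q(s,a)\sum_{i<t}k_s(t-i)\,\Delta_i(s,a)\Delta_t(s,a),\qquad k_s(r)=1-(1-p)^{\min\{r,m\}}.$$
We have $0\le k_s\le1$, and $k_s(r)=k_s(m)$ for $r\ge m$. Using $|a_ia_t|\le(a_i^2+a_t^2)/2$ at lags below $m$, every real sequence satisfies
$$\sum_{i<t}k_s(t-i)a_ia_t\ge\frac{k_s(m)}2\Big(\sum_ta_t\Big)^2-m\sum_ta_t^2.$$
Finally, $k_s(m)\ge1-e^{-mq(s)/2}\ge\frac13\min\{1,mq(s)\}$, and $\|\Delta_t\|_q^2\le H^2$ by (2). ∎

## C Proof of Theorem 2

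We bound the bias and the variance of $\hat g$, and then cancel the squared mean against Lemma 2.

**Step 1 (Conditioning).** In each super-episode, extend the list of transition records to an infinite i.i.d. sequence of trajectories of $\mu$. Parts 1 and 3 use only the states and actions of these trajectories. By Lemma 1, the sequence is independent of the loss records and their times. We analyze the ideal algorithm that reads from this sequence and so never runs short.

Let $P'$ be $P$ with unknown triples set to zero, and let $q'$ be the visit probabilities of $\mu$ under $P'$. With probability at least $1-(HSAT)^{-5}$, every super-episode satisfies
$$\Big(1-\frac1{2H^3}\Big)P'\le\underline P\le P',\qquad\text{and hence}\qquad(1-\varepsilon)q'\le\hat q\le q'.\tag{9}$$
To see this, consider the first $i$ pool visits to a pair $x$ and apply Chernoff bounds. If $iP(s'|x)\ge n_0/2$, the relative error of the count of $s'$ exceeds $1/(4H^3)$ with probability at most $2e^{-n_0/(96H^6)}$. Otherwise, the count reaches $n_0$ with probability at most $e^{-n_0/6}$. A union bound over $(x,s',i)$ proves (9).

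There are fewer than $2n$ transition records with probability at most $e^{-\tau/32}$. Under (9), a frequent $x$ has fewer than $n(x)$ visits in trajectories $n+1,\dots,2n$ with probability at most $e^{-C\iota/8}$. For large $C$, the real and ideal algorithms therefore agree with probability at least $1-1/T$. Their loss regrets differ by at most $H$.

In Steps 2–4, we condition on the past and on the updated pool, and assume (9). Then $\hat q$, $w$ and the stopped states are fixed. Successors of distinct pairs form independent i.i.d. sequences. So the rows of $\hat P$ are independent of each other and of $\hat\ell$.

Put $\ell^\circ=\mathbb E\hat\ell$ and $P^\circ=\mathbb E\hat P$. Thus $P^\circ=P'$ on frequent pairs and $P^\circ=\underline P$ elsewhere. The visit probabilities $q^\circ$ of $\mu$ under $P^\circ$ satisfy $\hat q\le q^\circ\le q'\le\min\{q,2\hat q\}$.

By independence, $y=\mathbb E\hat y$ and $v=\mathbb E\hat v$ satisfy the recursion (4) with $(\ell^\circ,P^\circ)$ in place of $(\hat\ell,\hat P)$. With $g=y-v$, we have $\mathbb E\hat g=wg$. On every sample path, whether or not (9) holds,
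$$0\le\hat y,\hat v\le2H^2,\qquad w\theta\le4\hat q,\tag{10}$$
with $w\theta=4\hat q$ at stopped states.

**Step 2 (Bounding the bias).** Let $\zeta$ be the sum of $q(x)P(s'|x)$ over unknown triples, so that $\|q-q'\|_1\le H\zeta$. Put $\delta=\bar\ell+Pv-y$. We claim that
$$0\le\delta\le H,\qquad\langle q,\delta\rangle\lesssim H^2\zeta+m\iota/\tau.\tag{11}$$

The number of loss records counted at $x$ is $\mathrm{Bin}(\tau,q'(x)/4)$. Given this number, their times form a uniformly random subset. Hence $\ell^\circ=(p/\hat p)\bar\ell$, where $p=1-(1-q'/4)^\tau$. By (9), $p\le\hat p$. So $\ell^\circ\le\bar\ell$ and $P^\circ\le P$, which gives $0\le y,v,\delta\le H$.

Fix $x$ and put $r=\tau q'/4$, so that $p\ge1-e^{-r}$. If $\hat p=1/(2H)$, then $r\le1/H$. Otherwise, $\hat q/(1-\varepsilon)\le(1+2\varepsilon)q'$ and concavity give $\hat p-p\le3\varepsilon re^{-r}$, and therefore
$$q'\Big(1-\frac p{\hat p}\Big)\le\frac{12\varepsilon r^2}{\tau(e^r-1)}\le\frac{24\varepsilon}\tau.$$
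In both cases $q'(\bar\ell-\ell^\circ)\lesssim1/(H\tau)$.

Next, $\langle q',(P-P')v\rangle\le H\zeta$. The function $(P'-P^\circ)v$ is at most $\varepsilon$ and is supported on infrequent pairs, where $q'\lesssim\iota/\tau$. Adding these three contributions and $\langle q-q',\delta\rangle\le H^2\zeta$ proves (11).

**Step 3 (Bounding the variance).** Below, $\hat qf$ denotes the pointwise product.

**Lemma 4.** $\mathbb E\|\hat q\,(\hat y-\hat v-g)\|_2^2\lesssim H^2\iota/\tau$.

*Proof.* For a function $\xi$ on pairs, let $(y_\xi,v_\xi)$ solve the recursion (4) with $(\xi,P^\circ)$. Put $\Gamma\xi=y_\xi-v_\xi$, which is linear in $\xi$. Subtracting the recursions gives
$$\hat v-v=v_\xi,\qquad\hat y-\hat v-g=\Gamma\xi,$$
where $\xi=\xi_1+\xi_2$, $\xi_1=\hat\ell-\ell^\circ$ and $\xi_2=(\hat P-P^\circ)\hat v$. We will use the flow identity $\langle q^\circ,P^\circ f\rangle=\langle q^\circ,f\rangle-f(s_0)$.

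*Step 3-i (The effect of one pair).* We claim that
$$\|\hat q\,\Gamma\mathbf 1_x\|_2^2\lesssim\iota\Big(\hat q(x)+\frac1{H\tau}\Big)^2.\tag{12}$$
Write $Y=y_{\mathbf 1_x}$, $W=v_{\mathbf 1_x}$ and $\omega=q^\circ(x)$. Both $Y$ and $W$ are probabilities of reaching $x$ without being stopped. So they lie in $[0,1]$, and $q^\circ(s)W(s)\le\omega$. The flow identity for $W$ gives
$$W(s_0)+\sum_{s\text{ stopped}}\sum_aq^\circ(s,a)Y(s,a)=\omega.\tag{13}$$
Thus the stopped states contribute at most $\omega^2$ to the left side of (12).

Let $F(r)=r\ln r$, with $F(0)=0$. Jensen's inequality gives $F(Y)\le P^\circ F(W)$ away from $x$, and both sides vanish at $x$. The flow identity for $F(W)$ now yields
$$\sum_{s\text{ not stopped}}q^\circ(s)\big[\mu F(Y)-F(W)\big](s)\le-F(W(s_0))-\sum_{s\text{ stopped}}\sum_aq^\circ(s,a)F(Y(s,a))\le\omega\ln\frac{H+1}\omega.$$
The last step is Jensen's inequality applied to (13), whose weights sum to at most $H+1$.

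At a state that is not stopped, $W=\mu Y$. Pinsker's inequality then gives $(\mu|Y-W|)^2\le2W[\mu F(Y)-F(W)]$, and so
$$\sum_aq^\circ(s,a)^2\big(Y(s,a)-W(s)\big)^2\le2\omega\,q^\circ(s)\big[\mu F(Y)-F(W)\big](s).$$
The left side of (12) is therefore at most $\omega^2(1+2\ln\frac{H+1}\omega)$. This expression increases with $\omega$. Replacing $\omega$ by $\max\{\omega,1/(H\tau)\}$ proves (12).

*Step 3-ii (Loss noise).* Let $\hat\ell^{-t}$ be computed without episode $t$. The difference $\hat\ell-\hat\ell^{-t}$ is supported on the at most $H$ pairs counted in that episode. At such a pair, its magnitude is at most $1/(\hat p\,(M+1))$, where $M\sim\mathrm{Bin}(\tau-1,q'/4)$ is independent of episode $t$.

The binomial bound $\mathbb E\frac1{(M+1)(M+2)}\le16/(\tau q')^2$ gives $\mathbb E(M+1)^{-2}\lesssim(1+\tau q')^{-2}$. From $\hat p\ge\max\{p,\frac1{2H}\}$ we get $(\hat q+\frac1{H\tau})/\hat p\lesssim q'+1/\tau$. Hence, at every pair,
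$$\Big(\hat q+\frac1{H\tau}\Big)^2\,\mathbb E(\hat\ell-\hat\ell^{-t})^2\lesssim\frac{\hat q}{\tau^2}.\tag{14}$$
Apply the Efron–Stein inequality, then Cauchy–Schwarz over the support, and then (12) and (14):
$$\mathbb E\|\hat q\,\Gamma\xi_1\|_2^2\le\sum_tH\sum_x\|\hat q\,\Gamma\mathbf 1_x\|_2^2\;\mathbb E(\hat\ell-\hat\ell^{-t})(x)^2\lesssim\frac{H^2\iota}\tau.$$
Efron–Stein and (14) also give $q^\circ(x)\,\mathbb E\xi_1(x)^2\lesssim1/\tau$.

*Step 3-iii (Transition noise).* The variables $\xi_2(x)$ are orthogonal. Indeed, suppose that $x\ne x'$ and that $x$ is in a layer no later than $x'$. Then the row $\hat P(\cdot|x)$ is jointly independent of $\xi_2(x')$ and of $\hat v$ on the next layer.

Let $\mathbb Vf=P^\circ f^2-(P^\circ f)^2\ge0$. On frequent pairs, $\mathbb E\xi_2(x)^2=\mathbb E\,\mathbb V\hat v(x)/n(x)$. On other pairs, $\xi_2=0$. By (12),
$$\mathbb E\|\hat q\,\Gamma\xi_2\|_2^2\lesssim\frac\iota\tau\,\mathbb E\langle q^\circ,\mathbb V\hat v\rangle\le\frac{2\iota}\tau\Big(\langle q^\circ,\mathbb Vv\rangle+\mathbb E\langle q^\circ,v_\xi^2\rangle\Big).$$
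For the first term, the flow identity and $v^2\le\mu y^2$ give
$$\langle q^\circ,\mathbb Vv\rangle\le\langle q^\circ,y^2-(y-\ell^\circ)^2\rangle\le2H^2.$$
For the second, Cauchy–Schwarz along a trajectory, summed over starting layers, gives $\langle q^\circ,v_\xi^2\rangle\le H^2\langle q^\circ,\xi^2\rangle$. By (10) and Step 3-ii, $q^\circ(x)\mathbb E\xi(x)^2\lesssim H^4/\tau$. The second term is thus $O(H^6SA/\tau)=O(H^2)$. ∎

**Step 4 (The regret of the anchor).** Let $\kappa=\mu g$. At stopped states $g\ge0$, and elsewhere $\kappa=0$ and $w=1$. So $0\le\kappa\le H$ and $g\ge wg$. By (10),
$$\langle\theta,wg\rangle=4\langle\hat q,\kappa\rangle\ge2\langle q',\kappa\rangle\ge2\langle q,\kappa\rangle-2H^2\zeta.$$
Using (1), $\delta\ge0$ and $\langle q,g\rangle=\langle q,\kappa\rangle$, we obtain
$$\bar V(\mu)-\bar V(\pi^*)=\langle q-q^*,g+\delta\rangle\le\mathbb E\langle\theta-q^*,\hat g\rangle-\langle q,\kappa\rangle+\langle q,\delta\rangle+2H^2\zeta.\tag{15}$$

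Let $u=q^*+1/(H^2SAT)$, so that $|\langle u-q^*,\hat g\rangle|\le2/T$. Let $D=\sum_xD_\psi(u(x),\theta(x))$, where $D_\psi$ is the Bregman divergence, and define $D^+$ likewise for $\theta^+$.

Since $|\alpha\hat g|\le1$, we have $\theta^+\le e\theta$. Also $1/\psi''(r)\le r\min\{1,mr\}$. The three-point identity and Taylor's theorem for the conjugate of $\psi$ give
$$\langle\theta-u,\hat g\rangle\le\frac{D-D^+}\alpha+4\alpha\sum_x\theta(x)\min\{1,m\theta(x)\}\,\hat g(x)^2.\tag{16}$$
By (10), $w^2\theta\min\{1,m\theta\}\le16\hat q\min\{1,m\hat q\}$. Split $\mathbb E\hat g^2$ into squared mean and variance, and apply Lemma 4. The expectation of the last term of (16) is then at most $64\alpha\,\mathcal E(g)+O(m\iota/\tau)$.

It remains to compare $g$ with the true advantage. Put $f=\delta+\kappa\in[0,2H]$. We have $v=\mu(\bar\ell-f+Pv)$, so $v$ is the true value function of $\mu$ for the loss $\bar\ell-f$. It follows that
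$$g=\bar\Delta-\Delta[f]+\kappa.$$
Since $v\ge0$, the value function for $f$ is at most $H$, and hence $Q[f]\le3H$. Expanding the square in (2) gives $\|\Delta[f]\|_q^2\le2\langle q,fQ[f]\rangle\le6H\langle q,f\rangle$. Together with $\|\kappa\|_q^2\le H\langle q,f\rangle$, this yields
$$64\alpha\,\mathcal E(g)\le64\alpha\big(3\mathcal E(\bar\Delta)+21H\langle q,f\rangle\big)\le\frac{\mathcal E(\bar\Delta)}{12H^2}+\langle q,\delta+\kappa\rangle.$$
The term $\langle q,\kappa\rangle$ cancels against (15). With (11), we conclude that
$$\tau\big(\bar V(\mu)-\bar V(\pi^*)\big)\le\frac\tau\alpha\,\mathbb E[D-D^+]+\frac\tau{12H^2}\mathcal E(\bar\Delta)+O(m\iota+H^2\tau\zeta).\tag{17}$$

**Step 5 (Final step).** When (9) fails, (10) and (16) still give $(D-D^+)/\alpha\ge-O(H^3)$. So (17) then holds with an extra $O(\tau H^3)$, which contributes $O(1)$ to the total expectation.

Subtract the saving of Lemma 2 from (17). The terms containing $\mathcal E(\bar\Delta)$ cancel. Now sum over the at most $2T/\tau$ super-episodes. The divergences telescope, and initially
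$$D=\sum_x\Big(u(x)-\frac1m\Big)\ln(mu(x))\lesssim H\iota.$$

A triple that is unknown after a pool update was unknown before each of the $n$ trajectories in that update. At most $n_0$ pool trajectories use a given triple while it is unknown. Hence the sum of $n\,\mathbb E\zeta$ over all super-episodes is at most $S^2An_0$. Since $m\le2SA/H$, this proves (5).

For the two consequences, take
$$\tau=\Big\lceil\frac{\sqrt{(SA+H\beta)T}}{H^2}+CH^4SA\iota\Big\rceil\qquad\text{or}\qquad\tau=\Big\lceil\frac{\sqrt{SAT}}{H^2}+\frac{4T}N+CH^4SA\iota\Big\rceil.$$
If $\tau\le T$, there are at most $4T/\tau$ switches, and (5) gives the claims. If $\tau>T$, any fixed policy has regret at most $HT\le H^3\tau$, which suffices. ∎

## D Proofs of Lemma 3, Theorem 3 and Corollary 1

Say that $Z$ has *proxy* $\nu$ if $\mathbb Ee^{rZ}\le e^{r^2\nu/2}$ for all real $r$. Such a variable has mean zero and variance at most $\nu$. Integrating its tail gives, for $r>0$,
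$$\mathbb E(|Z|-r)_+\le r/T\qquad\text{whenever }\nu\le r^2/(2L).\tag{18}$$

**Lemma 5.** *Fix a layer. Suppose that the $\phi_t$, $t\in I$, are i.i.d. Each is the feature of a pair $x_t\sim q$ in this layer with probability $\rho$, and is zero otherwise.*

*(a) Summing over the layer, $\sum_xq(x)\,\mathbb E\min\{1,\lambda_I(x)\}\le2d/(\rho|I|)$.*

*(b) Let $f_t$ be fixed functions that are linear in $\phi$ and take values in $[0,B]$. Condition on the multiset $\{\phi_t\}$, and suppose that $\lambda_I(x)<\infty$. Then $\sum_tc_tf_t(x_t)-|I|^{-1}\sum_tf_t(x)$ has proxy $B^2\lambda_I(x)$.*

*Proof.* (a) Add one more independent vector. If it equals $\phi(x)$, its leverage in the enlarged design is $\lambda_I(x)/(1+\lambda_I(x))\ge\frac12\min\{1,\lambda_I(x)\}$, where the ratio is read as $1$ at infinity. The leverages are exchangeable and sum to at most $d$.

(b) Given the multiset, its elements are assigned to the times in $I$ by a uniformly random bijection. The mean is therefore zero by (6). Reveal the assigned times in order of decreasing $|c|$.

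Two choices of time for the current element can be coupled by a transposition with a later element. This changes the sum by at most $2B|c|$, where $c$ is the current coefficient. The corresponding Doob increment thus lies in an interval of that length. Hoeffding's lemma and (6) finish the proof. ∎

### D.1 Proof of Lemma 3

Write $Q_t=Q[\ell_t]$, which is linear in $\phi$. Given the recorded pairs in a layer, the losses-to-go are independent, lie in $[0,H]$, and have means $Q_t(x_t)$.

Condition on the multiset of a block that covers $x$. By Hoeffding's lemma and Lemma 5(b), the prediction minus the block average of $Q_t(x)$ has proxy $2H^2\lambda_I(x)\le H^2/(2L)$. By (18), clipping changes its mean by at most $H/T$.

Let $\gamma_k(x)$ be the probability that $k$ episodes cover $x$. For powers of two $k\le\tau$, put $\omega_k=\gamma_k\prod_{k'<k}(1-\gamma_{k'})$, where $k'$ also runs over powers of two. The blocks are disjoint and hence independent, so
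$$\Big|\mathbb Ez_j(x)-\sum_{k:\,2k-1\le j}\frac{\omega_k(x)}k\sum_{i\in I(j,k)}Q_i(x)\Big|\le\frac HT.$$

Fix $k$ and sum the block averages over $j<t$. Each $i<t$ receives weight at most one, and the total missing weight is at most $2k$. Consequently,
$$\Big|\sum_{j<t}\mathbb Ez_j-\sum_{i<t}Q_i\Big|\le\mathrm{err}:=H\Big(1+2\sum_kk\omega_k+\tau\Big(1-\sum_k\omega_k\Big)\Big).$$
Lemma 5(a) and Markov's inequality give $\langle q,1-\gamma_k\rangle\le16HdL/k$. We have $\omega_k\le1-\gamma_{k/2}$ for $k\ge2$, and $1-\sum_k\omega_k\le1-\gamma_{k_{\max}}$ with $k_{\max}>\tau/2$. There are $O(L)$ scales, so $\langle q,\mathrm{err}\rangle\lesssim H^2dL^2$.

Since $\mu\Delta_t=0$ and $|\Delta_t|\le H$, Lemma 1 gives
$$6H^2\tau\,\mathsf{Sav}=\sum_{j<t}\langle q,\mathbb Ez_j\,\Delta_t\rangle\ge\sum_{i<t}\langle q,\Delta_i\Delta_t\rangle-O(\tau H^3dL^2).$$
By (2), the last sum is at least $\frac12\tau^2\|\bar\Delta\|_q^2-\frac12\tau H^2$. ∎

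### D.2 Proof of Theorem 3

**Step 1 (Bounding the regression error).** Put $y=1+\bar\ell+Pv$ and $\xi=y-z$. On layer $h$, we have $1\le y\le3(H-h)-1$. By (6), the prediction minus $y(x)$ equals
$$\Big(\sum_tc_t\ell_t(x_t)-\bar\ell(x)\Big)+\sum_tc_t\big(v(s'_t)-Pv(x_t)\big).$$

Condition on the labels, on the pairs $x_t$ of the records labelled $h$, and on all other records. This fixes the first term and fixes $v$ on layer $h+1$. The second term then has proxy $9H^2\lambda_I(x)/4$. Applying Lemma 5(b) to the first term, the whole expression has proxy $4H^2\lambda_I(x)$ given the multiset of features.

If $\lambda_I(x)\le1/(8H^2L)$, then by (18) the conditional mean of $\xi(x)$ has magnitude at most $1/T$. Its conditional second moment is at most $4H^2\lambda_I(x)$. Otherwise, $0\le\xi(x)\le3H$. In particular, $\mathbb E\xi\ge-1/T$ everywhere.

Lemma 5(a) with $\rho=1/(2H)$ gives $\langle q,\mathbb E\min\{1,\lambda_I\}\rangle\le4H^2d/\tau$. By Markov's inequality,
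$$\mathbb E\langle q-q^*,\xi\rangle\lesssim H^5dL/\tau,\qquad\mathbb E\|\xi\|_q^2\lesssim H^6dL/\tau.\tag{19}$$

**Step 2 (The regret of the anchor).** Let $\mathrm{KL}(\pi\|\mu)=\langle q^\pi,\ln(\pi/\mu)\rangle$ be the relative entropy between trajectory laws, and put $K=\mathrm{KL}(\mu\|\mu^+)$. By (8), $y-v=\xi+\alpha^{-1}\ln(\mu/\mu^+)$. So (1) gives, for every policy $\pi$,
$$\bar V(\mu)-\bar V(\pi)=\langle q-q^\pi,\xi\rangle+\frac{K+\mathrm{KL}(\pi\|\mu)-\mathrm{KL}(\pi\|\mu^+)}\alpha.\tag{20}$$
Taking $\pi=\mu^+$ shows that $K/\alpha\le\langle q-q^{\mu^+},\bar\Delta-\xi\rangle$.

Let $Z$ be the trajectory likelihood ratio of $\mu^+$ to $\mu$. Since $Z\le e^{3\alpha H^2}=e^{1/24}$,
$$K=\mathbb E_\mu[Z-1-\ln Z]\ge\tfrac13\mathbb E_\mu(Z-1)^2.$$
Cauchy–Schwarz and (2) now give
$$\frac K\alpha\le\mathbb E_\mu\Big[(1-Z)\sum_h(\bar\Delta-\xi)(x_h)\Big]\le\sqrt{3K}\,\big(\|\bar\Delta\|_q+\sqrt H\,\|\xi\|_q\big).$$
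Therefore $K/\alpha\le6\alpha\|\bar\Delta\|_q^2+6\alpha H\|\xi\|_q^2$. Substituting this and (19) into (20) with $\pi=\pi^*$ yields
$$\tau\big(\bar V(\mu)-\bar V(\pi^*)\big)\le\frac\tau\alpha\,\mathbb E\big[\mathrm{KL}(\pi^*\|\mu)-\mathrm{KL}(\pi^*\|\mu^+)\big]+\frac\tau{12H^2}\|\bar\Delta\|_q^2+O(H^5dL).$$

**Step 3 (Final step).** The saving in Lemma 3 cancels the middle term. The relative entropies telescope from an initial value of at most $H\ln A$. This proves the first bound.

For the other two, take
$$\tau=\Big\lceil\sqrt{\frac{(H^5dL^2+\beta)T}{H^3\ln A}}\Big\rceil\qquad\text{or}\qquad\tau=\Big\lceil HL\sqrt{\frac{dT}{\ln A}}+\frac{4T}N\Big\rceil.$$
If the number inside the ceiling lies outside $[1,T]$, the claimed bound is $\Omega(HT)$, and a fixed policy attains it. ∎

### D.3 Proof of Corollary 1

Whenever ROTOR-Lin deploys a policy $\pi$, deploy instead a deterministic policy obtained by drawing an action from $\pi(\cdot|s)$ independently for every state $s$. Continue to compute the probabilities in Step 3 of Algorithm 1 from $\pi$. The bound on the number of switches is unchanged.

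The two interactions can be coupled to agree until some nonterminal state is visited twice. This has probability at most $HT^2\cdot T^{-3}$. The expected total losses therefore differ by at most $H^2$. ∎
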